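\documentclass[letterpaper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Had}{\mathrm{Had}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\PSPACE}{\ensuremath{\mathsf{PSPACE}}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\MA}{\ensuremath{\mathsf{MA}}}

\begin{document}

\title{\textbf{The limits of precomputation for rapid diagnosis\\ when the user picks the question}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In query learning under group queries, introduced by Bellala, Bhavnani and Scott, an algorithm suggests a group of questions and a human user picks the one to answer. We ask whether a good strategy for this problem can be prepared in advance. With single queries it can, because an optimal tree for $M$ objects has only $M$ leaves. We show that with group queries it cannot, unless the polynomial hierarchy collapses, even if the user picks uniformly at random. First, minimizing the expected number of queries is \PSPACE-complete. The minimum is \PSPACE-hard to approximate within every constant factor, and within $(\log M)^{1-\varepsilon}$ under quasi-polynomial reductions. Second, strategies within a constant factor of optimal do not always have polynomial-size circuits, unless $\PSPACE=\MA$. Third, the same hardness of approximation holds for stochastic set cover with independent items, where the greedy algorithm shows that the exponent of the logarithm is best possible. The proofs rest on a lottery with many scales, which lets a strategy act in any order but makes it expensive to see random challenges early.
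\end{abstract}

\section{Introduction}

A decision support system for emergency response works under two very different time limits. At the scene of a chemical release, it has seconds to propose the next question. Its designers, however, know the database of chemicals and symptoms long beforehand, and can spend months of computation on it. What matters in such an application is therefore whether a good questioning strategy can be stored and then executed quickly.

In standard query learning, an unknown member of a set of $M$ objects is identified by binary queries chosen from a list of $N$. Finding the best decision tree is \NP-hard \cite{HR}, but the tree has only $M$ leaves. Once found, it can be loaded on any device, and the hardness is of no further concern.

Bellala, Bhavnani and Scott \cite{BBS09,BBS12} proposed a more flexible interface. The queries are divided into groups, such as respiratory or neurological symptoms. The system names a group, and the user, modeled as choosing at random, answers one of its remaining queries. A decision tree must now branch on the user's choice as well as on the answer, and it may have exponentially many nodes. This alone does not rule out a short description, since their greedy algorithm GQSA describes such a tree in a few lines. So we ask: \emph{given unlimited time to study the database, can one always prepare a small, fast program that is nearly optimal under group queries?}

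First, we determine the complexity of the problem. In \cite{BBS09} it is called \NP-complete, on the ground that it generalizes the single-query problem. That argument establishes \NP-hardness. We show that the problem is \PSPACE-complete, so it lies in \NP\ only if $\NP=\PSPACE$. It remains \PSPACE-hard to approximate within any constant, and within $(\log M)^{1-\varepsilon}$ under quasi-polynomial reductions.

Second, we deduce that the answer to our question is no, unless $\PSPACE=\MA$. The conclusion covers every representation of a strategy that has polynomial size and can be executed in polynomial time, however it was found.

Third, we obtain the same hardness for stochastic set cover with independent items. On a universe $U$, the factor $O(\log|U|)$ is achieved by a greedy algorithm. We show that achieving $(\log|U|)^{1-\varepsilon}$ is already as hard, up to quasi-polynomial reductions, as finding the exact optimum.

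The results come from encoding an interactive proof, with the user supplying the verifier's coins. The obstacle is that a prover must fix each message \emph{before} seeing its challenge, whereas a questioning strategy may suggest groups in any order. If it is allowed several times the optimal number of queries, it can collect the random choices first, redraw those it dislikes, and skip parts of the proof. We therefore run many proofs together, at different scales, and let one suggestion act as a lottery ticket in all of them. Each win supplies a challenge for its own scale and records a little about the messages of the rarer scales. An honest strategy advances all scales at once. A strategy that wants to see its challenges early must work through the scales one after another, and pays for each separately.

\subsection{Prior and related work}

With single queries, object identification and group identification both have $O(\log M)$-approximation algorithms \cite{GNR,CLS}; see \cite{Szy} for a recent simplification. For general priors this order is optimal unless $\mathsf{P}=\NP$ \cite{CPRAM}. The lower bound carries over to group queries, and it is the strongest one we know of for them. It says nothing about precomputation, because its hard instances have small optimal trees.

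Stochastic set cover was introduced by Goemans and Vondr\'ak \cite{GV}. It has logarithmic approximations whether items can be used repeatedly \cite{GV} or only once \cite{INZ,Par}. The known matching hardness is \NP-hardness inherited from deterministic set cover \cite{Feige,DS}, where solutions again have short descriptions. Golovin and Krause \cite{GK} prove hardness for adaptive coverage assuming that the polynomial hierarchy does not collapse, but for instances outside the adaptive submodular class, which contains stochastic set cover.

The connection between stochastic optimization and \PSPACE\ goes back to Papadimitriou \cite{Pap}. Dean, Goemans and Vondr\'ak \cite{DGV}, and Vondr\'ak in a thesis on stochastic packing and covering \cite{Von}, used Arthur--Merlin games to prove \PSPACE-hardness of several questions about optimal adaptive policies. The closest results on approximation are those of Condon, Feigenbaum, Lund and Shor \cite{CFLS} for debates against a random player, and their application by Papadimitriou, Pollner, Saberi and Wajc \cite{PPSW} to online matching, which gives hardness for some constant factor. In debates and in online matching, the instance prescribes the order of events. We know of no earlier \PSPACE-hardness of approximation, for any constant factor, for stochastic set cover or for group queries.

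Several of our tools are borrowed. Arithmetization, and the merging of claims along a curve, come from \cite{LFKN,Shamir,Shen}. We use proofs of proximity \cite{BGHSV,DR,Dinur} and parallel repetition \cite{DS} as black boxes. The covering gadget is a variant of that of Lund and Yannakakis \cite{LY}. Letting the prover fetch its own challenges is in the spirit of Fiat and Shamir \cite{FS}, and using one trial in several lotteries resembles the two-for-one proofs of work of \cite{GKL}. The new step is the lottery of Section~\ref{sec:lottery} and its analysis.

\subsection{Notation}

We write $[k]=\{1,\dots,k\}$, and logarithms are to base $2$. An instance consists of a set $\Theta$ of $M$ objects, a positive rational prior $\Pi$, and a set $Q$ of $N$ distinct subsets of $\Theta$, partitioned into query groups $Q^1,Q^2,\dots$. Query $q$ has answer $1$ if the unknown object $\theta$ lies in $q$, and $0$ otherwise.

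At each step a \emph{strategy} suggests a group that still has an unanswered query. The user picks one such query uniformly at random and answers it. This is the user model of the experiments in \cite{BBS09}. In \emph{object identification} the process stops when only one object is consistent with the answers. In \emph{group identification} the objects are also partitioned, and it stops when all consistent objects lie in one part. We assume that answering all queries always suffices. The number of queries answered is $K\le N$, and $\OPT$ is the minimum of $\E[K]$. Randomized strategies do no better than deterministic ones, since their coins can be fixed.

The user samples without replacement, which is only approximately independent sampling. The following notion covers both.

\begin{defn}\label{def:play}
Consider finitely many items, each with a finite set of outcomes. A \emph{draw} is an item together with one of its outcomes. A \emph{play} is a random sequence of draws with the following property: given the earlier draws, and given that the next draw is from a particular item with $Y$ outcomes, each outcome has probability at most $2/Y$. Draws are \emph{fair} if each outcome is uniform and independent of the past.
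\end{defn}

A play remains a play if we stop it on the basis of the earlier draws and the next item, or if we keep only the draws from a fixed set of items.

\section{Identification under group queries}

We begin with the exact problem.

\begin{thm}\label{thm:exact}
Given an instance and a rational number $\kappa$, deciding whether $\OPT\le\kappa$ is \PSPACE-complete. This holds for object identification and for group identification.
\end{thm}
\begin{proof}
Hardness is the case $g=2$ of Theorem~\ref{thm:gap} below. Membership is shown in Appendix II.
\end{proof}

Our main theorem produces any desired gap $g$, at a price in the size of the instance.

\begin{thm}\label{thm:gap}
For every language $L\in\PSPACE$ there are a constant $c$ and a deterministic algorithm with the following property. Given a string $x$ of length $n\ge2$ and an integer $g\ge2$, it runs in time $(ng)^{cg^2}$ and outputs a positive integer $\kappa$ and an instance of object identification with $M\le(ng)^{cg\log g}$, such that
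\[
x\in L\ \Longrightarrow\ \OPT\le\kappa,
\qquad\qquad
x\notin L\ \Longrightarrow\ \OPT>g\kappa .
\]
The same holds for group identification with two object groups and a uniform prior.
\end{thm}
\begin{proof}
See Appendix I, where this is derived from Theorem~\ref{thm:cover}.
\end{proof}

\begin{cor}\label{cor:approx}
Approximating $\OPT$ within any constant factor is \PSPACE-hard under polynomial-time reductions. For every $\varepsilon\in(0,1)$, approximating it within $O((\log M)^{1-\varepsilon})$ is \PSPACE-hard under reductions running in time $2^{(\log n)^{O(1)}}$.
\end{cor}
\begin{proof}
For the first claim take $g$ constant. For the second take $g=\lceil(\log n)^{2/\varepsilon}\rceil$. For large $n$ we have $\log M=O(g\log g\log n)\le g^{1+\varepsilon}$, so $(\log M)^{1-\varepsilon}\le g^{1-\varepsilon^2}=o(g)$.
\end{proof}

In the second claim $N$ is not polynomially bounded in $M$. In terms of the total size $\nu$ of the instance, the same choice of $g$ gives the factor $(\log\nu)^{1/2-\varepsilon}$.

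\section{Precomputed strategies}

We now return to the question in the introduction. A \emph{strategy circuit} for an instance is a Boolean circuit that reads the history of queries and answers, and possibly random bits, and outputs the group to suggest. If its output is not a group with an unanswered query, the first such group is used. The circuit may depend on the instance in an arbitrary way. Recall that \MA\ is the class of languages with polynomial-length proofs that can be checked in randomized polynomial time. It lies in the second level of the polynomial hierarchy.

\begin{thm}\label{thm:circuits}
The following hold for either problem in Theorem~\ref{thm:gap}.
\begin{enumerate}
\item[(a)] If every instance has a strategy circuit of polynomial size with $\E[K]=O(\OPT)$, then $\PSPACE=\MA$.
\item[(b)] If, for some $\varepsilon\in(0,1)$, every instance has a strategy circuit of quasi-polynomial size with $\E[K]=O((\log M)^{1-\varepsilon}\,\OPT)$, then every language in \PSPACE\ has a Merlin--Arthur protocol running in quasi-polynomial time.
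\item[(c)] If $\PSPACE\subseteq\mathsf{P/poly}$, then every instance has an optimal strategy circuit of polynomial size.
\end{enumerate}
\end{thm}
\begin{proof}
For (a) and (b), choose $g$ as in Corollary~\ref{cor:approx}, so that the assumed ratio is at most $g-1$ on the instance produced from $x$. Merlin sends a strategy circuit. If $x\in L$, he can send one with $\E[K]\le(g-1)\kappa$. If $x\notin L$, every circuit has $\E[K]>g\kappa$. Arthur simulates the object and the user $O(N^2)$ times. Since $0\le K\le N$, Hoeffding's inequality shows that he estimates $\E[K]$ within $1/3$ with probability at least $2/3$. This separates the two cases.

For (c), Appendix II computes an optimal next group from the instance and the history in polynomial space. Take polynomial-size circuits for this function and fix the inputs that describe the instance.
\end{proof}

Part (c) shows that some complexity assumption is needed for a negative answer.

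\section{A lottery for polynomial space}\label{sec:lottery}

This section constructs a proof system for \PSPACE\ in which the prover controls the order of events. Fix $L\in\PSPACE$, a string $x$ of length $n\ge2$, and an integer $G\ge2$. We use the standard arithmetization of a quantified Boolean formula, with one polynomial for each quantifier or degree-reduction step.

\begin{fact}[\cite{Shamir,Shen}]\label{fact:poly}
From $x$ one can compute in polynomial time positive integers $d,m,\Delta\le n^{O(1)}$ with the following property. Over every prime field $\F$ there are polynomials $f_0,\dots,f_d:\F^m\to\F$ of total degree at most $\Delta$ such that $f_d$ is the constant $1$ if $x\in L$ and the constant $0$ otherwise, and
\begin{equation}\label{eq:rec}
f_i(\xi)=\Phi_i\bigl(\xi,\,f_{i-1}(\xi^{i,0}),\,f_{i-1}(\xi^{i,1})\bigr),\qquad i\in[d].
\end{equation}
Here $\xi^{i,b}$ is $\xi$ with one coordinate, determined by $i$, set to $b$. That coordinate, $f_0$ and $\Phi_i$ are computable in time polynomial in $n$ and $\log|\F|$.
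\end{fact}

The lottery has $R$ \emph{rounds} and $S$ \emph{scales}. Rounds are only labels, and need not be played in order. Set
\begin{gather*}
S=8000G,\qquad R=10dS,\qquad A=2R(d+1)(m+\Delta),\qquad \ell=16GR,\\
\Lambda=512\,\ell A,\qquad W_s=\Lambda^s\ \ (s\in[S]),\qquad W=W_S,\qquad T=GRW .
\end{gather*}
Let $\F$ be a prime field with $SWT\le|\F|\le2SWT$. All of these numbers are at most $(nG)^{O(G)}$.

\begin{defn}
A \emph{position} is a triple $v=(t,s,j)$ with $t\in[R]$, $s\in[S]$ and $j\in[W_s]$. Its \emph{weight} is $1/(RSW_s)$, so the weights sum to $1$. A \emph{symbol} is a pair $(u,r)\in\F^2$, where $u$ is the \emph{stake} and $r$ is the \emph{challenge}. A \emph{transcript} $\sigma$ assigns a symbol $\sigma_v=(u_v,r_v)$ to every position.
\end{defn}

\begin{defn}
A \emph{ticket} names a round $t$ and, for every scale $s$, an index $j_s\in[W_s]$ and a stake $u_s\in\F$. Its outcomes are the pairs $(\lambda,r)\in[W]\times\F$. A draw of the ticket \emph{wins at scale $s$} if $\lambda\le W_s$. From then on the player \emph{owns} the symbol $(u_s,r)$ at position $(t,s,j_s)$. The \emph{owned weight} of a transcript $\sigma$ is the total weight of the positions $v$ at which $\sigma_v$ is owned.
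\end{defn}

A player may own several symbols at one position. With fair draws, scale $s$ is won with probability $W_s/W$ and has $W_s$ positions per round. Each scale therefore takes about $W$ draws to fill.

A \emph{message of scale $s$} consists, for each \emph{level} $i=0,\dots,d$, of a curve $\gamma_i:\F\to\F^m$ of degree less than $2RW_s$ and a univariate polynomial $h_i$ of degree less than $2\Delta RW_s$. It is described by $AW_s$ coefficients. The message \emph{asserts} $f_i(\xi)=a$ if $\gamma_i(r)=\xi$ and $h_i(r)=a$ for some $r\in\F$. It is \emph{false at level $i$} if $h_i(r)\ne f_i(\gamma_i(r))$ for some $r\in\F$.

A tuple of messages $(\mu_1,\dots,\mu_{s-1})$ of scales $1,\dots,s-1$ has
\begin{equation}\label{eq:length}
\sum_{s'<s}AW_{s'}\le\frac{2AW_s}{\Lambda}=\frac{W_s}{256\,\ell}
\end{equation}
coefficients in all. Read them as the coefficients of one univariate polynomial, and let $\Enc_s(\mu_1,\dots,\mu_{s-1})\in\F^{W_s}$ list its values at $1,\dots,W_s$. The encodings of two distinct tuples agree in at most $W_s/(256\ell)$ places. For $s=1$ the tuple is empty and its encoding is zero.

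\begin{defn}\label{def:valid}
A transcript is \emph{valid} if there are messages $\mu_{t,s}$ of scale $s$, for $t\in[R]$ and $s\in[S]$, such that the following hold for all $t$ and $s$.
\begin{enumerate}
\item[(V1)] The stakes $(u_{t,s,j})_{j\in[W_s]}$ equal $\Enc_s(\mu_{t,1},\dots,\mu_{t,s-1})$.
\item[(V2)] The message $\mu_{t,s}$ asserts $f_d(0)=1$ and is not false at level $0$.
\item[(V3)] Let $t'<t$, $j\in[W_s]$ and $i\in[d]$. Let $(\gamma_i,h_i)$ be level $i$ of $\mu_{t',s}$, and put $r=r_{t',s,j}$ and $\xi=\gamma_i(r)$. Then $\mu_{t,s}$ asserts $f_{i-1}(\xi^{i,0})=a_0$ and $f_{i-1}(\xi^{i,1})=a_1$ for some $a_0,a_1$ with $\Phi_i(\xi,a_0,a_1)=h_i(r)$.
\end{enumerate}
\end{defn}

With the messages as witness, validity is recognized by a nondeterministic circuit constructible in time $(nG)^{O(G)}$. Condition (V3) makes every message answer all challenges of earlier rounds at its scale. Condition (V1) ties the scales together. When $x\in L$, a valid transcript can be obtained as follows.

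\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1: The honest player.} For $t=1,\dots,R$:
\begin{enumerate}
\item For each scale $s$, form $\mu_{t,s}$. Take $\gamma_d=0$, interpolate each other curve through the points required by (V3), and put $h_i=f_i\circ\gamma_i$.
\item Compute the stakes of round $t$ from (V1), and set $j_s=1$ for every $s$. Call scale $s$ unfinished while $j_s\le W_s$.
\item While some scale is unfinished, draw a round-$t$ ticket that names $j_s$ and $u_{t,s,j_s}$ at every unfinished scale. Let $(\lambda,r)$ be its outcome. At each unfinished scale where it wins, set $r_{t,s,j_s}=r$ and increase $j_s$ by one.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{thm}\label{thm:lottery}
If $x\in L$, then Algorithm 1 uses at most $2RW$ fair draws in expectation, and ends with a valid transcript of owned weight $1$. If $x\notin L$, then in every play of at most $T=GRW$ draws, with probability at least $1/2$ both of the following hold.
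\begin{enumerate}
\item[(i)] For all $t$ and $s$, at most $\ell W_s$ draws of round $t$ win at scale $s$.
\item[(ii)] Every valid transcript has owned weight less than $1/2$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix I.
\end{proof}

In (ii), the transcript and its messages may be chosen after the entire play has been seen.

\section{Stochastic set cover}

An instance of \emph{stochastic set cover} has a universe $U$ and a collection of items. Each item has a positive integer cost and a list of equally likely outcomes, and each outcome specifies a subset of $U$. A draw incurs the cost of the item and covers the subset specified by its outcome. The goal is to cover $U$ adaptively at minimum expected cost. The next theorem converts the lottery into such an instance, in which items may be drawn repeatedly.

\begin{thm}\label{thm:cover}
Let $L\in\PSPACE$. Given $x$ and $G\ge2$, one can construct in time $(nG)^{O(G^2)}$ an instance of stochastic set cover and a positive multiple $C$ of $16$, with $|U|,C\le(nG)^{O(G\log G)}$, such that the following hold.
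\begin{enumerate}
\item[(a)] If $x\in L$, some strategy covers $U$ by fair draws at expected cost at most $4C$.
\item[(b)] If $x\notin L$, every play has probability at most $1/2$ of covering $U$ at cost at most $GC$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix I.
\end{proof}

\begin{cor}\label{cor:ssc}
The optimal expected cost of stochastic set cover is \PSPACE-hard to approximate within any constant factor, and within $(\log|U|)^{1-\varepsilon}$ under quasi-polynomial reductions. This holds if items can be drawn repeatedly. It also holds if each item can be drawn only once and the items together always cover $U$.
\end{cor}
\begin{proof}
With repetition, the optimum in Theorem~\ref{thm:cover} is at most $4C$ or at least $GC/2$. For the single-use version, take $GC$ independent copies of each item, and add an item of cost $GC+1$ that always covers $U$. If $x\in L$, follow the strategy in (a), but switch to the new item if the cost is about to exceed $GC$. By Markov's inequality this happens with probability at most $4C/(GC+1)$, so the expected cost is at most $8C$. If $x\notin L$, the optimum is still at least $GC/2$. Now take $G=32g$, with $g$ as in Corollary~\ref{cor:approx}.
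\end{proof}

The single-use version is a special case of stochastic submodular cover and of adaptive submodular cover \cite{INZ,GK}, so the hardness extends to both. By the $O(\log|U|)$-approximations of \cite{GV,INZ,Par}, the exponent $1-\varepsilon$ cannot be replaced by a constant greater than $1$, unless \PSPACE\ is contained in quasi-polynomial time.

\section{Conclusions and Future work}

Letting the user pick the question changes the kind of difficulty that query learning presents. With single queries, all the hard computation can be done before the emergency. With group queries, unless $\PSPACE=\MA$, no amount of preparation yields small, fast strategies that are always within a constant factor of optimal. This is a worst-case statement, and it is consistent with the good performance of GQSA reported in \cite{BBS09}.

Three questions remain. Our query groups have polynomial size, because they must produce rare events, and we do not know whether the exact problem is \PSPACE-hard for groups of bounded size. Our instances of object identification have a skewed prior, and we have treated the uniform prior only for group identification. Finally, the argument does not reach a constant multiple of $\log M$, since each additional scale multiplies the size of the instance by a polynomial but adds only a constant to the gap.

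\section*{Appendix I - Proofs}

\subsection*{Proof of Theorem~\ref{thm:lottery}}

Suppose first that $x\in L$. Condition (V3) prescribes at most $2(R-1)W_s$ points for each curve, so the interpolation in Algorithm 1 is possible within the degree bounds. No message is false at any level. Hence (V2) holds, and (V3) follows from \eqref{eq:rec}. By construction (V1) holds and every symbol is owned.

The number $Z_s$ of draws needed to finish scale $s$ in a given round is a sum of $W_s$ independent geometric variables with parameter $W_s/W$. It has mean $W$ and variance at most $W^2/W_s$. The expected length of the round is therefore
\[
\E\max_s Z_s\le W+\sum_s\E|Z_s-W|\le W+W\sum_{s\ge1}\Lambda^{-s/2}\le2W .
\]

Now suppose that $x\notin L$, and fix a play of at most $T$ draws. We define two events of probability at least $3/4$ each, and show that together they imply (i) and (ii).

\paragraph{Wins take time.}
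Let $\mathcal{E}_1$ be the following event: for all $t$ and $s$, every block of at most $W/128$ consecutive members of the sequence of round-$t$ draws contains fewer than $W_s/8$ wins at scale $s$.

Fix $t$, $s$ and the index at which the block starts, and put $a=W_s/8$. By successive conditioning, any $a$ specified members of the block are all drawn and all win with probability at most $(2W_s/W)^a$. The block thus contains at least $a$ wins with probability at most
\[
\binom{W/128}{a}\Bigl(\frac{2W_s}{W}\Bigr)^{a}\le\Bigl(\frac{e}{8}\Bigr)^{a}\le2^{-\Lambda/8}.
\]
There are at most $RST=R^2SG\Lambda^S\le\Lambda^{2S}$ choices of $t$, $s$ and the starting index. Since $\Lambda\ge16384R^2\ge10^6S^2$ and $\log\Lambda\le\sqrt\Lambda$, we have $\Lambda^{2S}\le2^{\Lambda/500}$. Hence $\Pr(\mathcal{E}_1)\ge3/4$.

The draws of one round can be divided into at most $128GR$ such blocks. On $\mathcal{E}_1$ they contain at most $16GRW_s=\ell W_s$ wins at scale $s$, which is (i).

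\paragraph{Recorded messages receive good challenges.}
Call $r\in\F$ \emph{lucky} for a message if there is a level $i$ at which the message is false and yet $h_i(r)=f_i(\gamma_i(r))$. At such a level, $h_i-f_i\circ\gamma_i$ is a nonzero polynomial of degree less than $2\Delta RW_s$. So a message of scale $s$ has at most $AW_s$ lucky elements.

At any moment of the play, let $P_{t,s}$ be the set of pairs $(j,u)$ such that some symbol with stake $u$ is owned at $(t,s,j)$. A tuple $(\mu_1,\dots,\mu_{s-1})$ is \emph{recorded} at $(t,s)$ if $P_{t,s}$ contains at least $W_s/8$ of the pairs $(j,\Enc_s(\mu_1,\dots,\mu_{s-1})_j)$. Once recorded, a tuple stays recorded.

If $|P_{t,s}|\le\ell W_s$, then fewer than $16\ell$ tuples are recorded at $(t,s)$. Indeed, two distinct tuples share at most $W_s/(256\ell)$ pairs, so $16\ell$ recorded tuples would give
\[
|P_{t,s}|\ge16\ell\cdot\frac{W_s}{8}-\frac{(16\ell)^2}{2}\cdot\frac{W_s}{256\,\ell}=\frac32\,\ell W_s .
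\]

Just before a draw of round $t$, call $r\in\F$ \emph{dangerous} if, for some $s$ with $|P_{t,s}|\le\ell W_s$, it is lucky for a message in a tuple recorded at $(t,s)$. The dangerous set is determined by the earlier draws and by $t$. By \eqref{eq:length}, its size is at most $S\cdot16\ell\cdot W/(256\ell)=SW/16$. Let $\mathcal{E}_2$ be the event that no draw returns a challenge that is dangerous for that draw. It fails with probability at most
\[
T\cdot\frac{SW}{16}\cdot\frac{2}{|\F|}\le\frac18 .
\]

For the rest of the proof assume $\mathcal{E}_1$ and $\mathcal{E}_2$. By (i), the bound $|P_{t,s}|\le\ell W_s$ holds throughout the play. Suppose, contrary to (ii), that a valid transcript $\sigma$, with messages $\mu_{t,s}$, has owned weight at least $1/2$.

\paragraph{In most rounds every challenge is lucky.}
Call the pair $(t,s)$ \emph{sound} if at least one of the challenges $r_{t,s,j}$ of $\sigma$ is not lucky for $\mu_{t,s}$.

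Suppose that $(t',s)$ is sound and that $\mu_{t',s}$ is false at a level $i\ge1$. Then some challenge $r$ of $(t',s)$ has $h_i(r)\ne f_i(\gamma_i(r))$. For every $t>t'$, equation \eqref{eq:rec} shows that one of the two values asserted in (V3) is wrong. Hence $\mu_{t,s}$ is false at level $i-1$.

Since $x\notin L$, every message is false at level $d$ by (V2). If one scale were sound in $d+1$ rounds, its message in the last of them would be false at level $0$, contrary to (V2). Therefore at most $dS=R/10$ rounds contain a sound pair.

\paragraph{Lucky challenges force the scales apart in time.}
Call $(t,s)$ \emph{rich} if $\sigma_{t,s,j}$ is owned for at least $W_s/4$ indices $j$. Call a round rich if it contains at least $S/6$ rich pairs. The fraction $p$ of rich pairs satisfies $p+(1-p)/4\ge1/2$, so $p\ge1/3$. The fraction $p'$ of rich rounds satisfies $p'+(1-p')/6\ge1/3$, so $p'\ge1/5$. Thus at least $R/10$ rounds are rich and contain no sound pair. Fix such a round $t$.

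For each rich pair $(t,s)$ and each owned symbol $\sigma_{t,s,j}$, mark the first draw that won it. Different indices $j$ give different draws, since a ticket names only one index at each scale. Let $a_s$ and $b_s$ be the times of the $(W_s/8)$-th and the $(W_s/4)$-th draws marked for scale $s$. We claim that
\begin{equation}\label{eq:order}
b_s\le a_{s'}\qquad\text{whenever $(t,s)$ and $(t,s')$ are rich and $s<s'$.}
\end{equation}
By (V1), the tuple $(\mu_{t,1},\dots,\mu_{t,s'-1})$ is recorded at $(t,s')$ once the draw at time $a_{s'}$ has been made. This tuple contains $\mu_{t,s}$. The draw at time $b_s$ belongs to round $t$ and returns one of the challenges $r_{t,s,j}$. That challenge is lucky for $\mu_{t,s}$, because $(t,s)$ is not sound. If $b_s>a_{s'}$, it would be dangerous, contrary to $\mathcal{E}_2$. This proves \eqref{eq:order}.

The time intervals $(a_s,b_s]$ of the rich scales are therefore disjoint. Each contains at least $W_s/8$ round-$t$ wins at scale $s$, and so, by $\mathcal{E}_1$, more than $W/128$ draws of round $t$. Summing over these scales and rounds, the play contains more than
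\[
\frac{R}{10}\cdot\frac{S}{6}\cdot\frac{W}{128}=\frac{8000}{7680}\,GRW>T
\]
draws. This contradiction proves (ii). \qed

\subsection*{Proof of Theorem~\ref{thm:cover}}

We use two published results.

\begin{fact}[Proofs of proximity \cite{BGHSV,DR,Dinur}]\label{fact:pcpp}
There are a constant $\eta>0$ and a polynomial-time algorithm that converts a nondeterministic circuit with input variables $X$ into a 3CNF formula on $X$ and auxiliary variables, with the following properties. Every accepted input extends to a satisfying assignment. If the $X$-part of an assignment is not within relative Hamming distance $1/16$ of any accepted input, then the assignment violates at least an $\eta$ fraction of the clauses.
\end{fact}

This is usually stated for deterministic circuits and an arbitrary constant distance. To allow a witness, treat it as further input, and add enough copies of $X$ that the copies form at least half of the inputs. Let the circuit also check that the copies agree. Apply the usual statement with distance $1/32$, and then identify the copies.

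In a two-prover game, a referee sends questions to a left and a right prover and tests their answers. The \emph{value} is the largest acceptance probability when each answer depends only on that prover's question. In a \emph{projection game}, for each choice of the referee, each left answer is accepted with at most one right answer. The $k$-fold repetition runs $k$ independent copies simultaneously and accepts if all of them accept.

\begin{fact}[Parallel repetition {\cite[Corollary 1.2]{DS}}]\label{fact:rep}
If a projection game has value at most $1-\delta$, then its $k$-fold repetition has value at most $(1-\delta^2/16)^k$.
\end{fact}

\paragraph{A game that tests ownership.}
A \emph{site} is a triple $z=(t,s,j')\in[R]\times[S]\times[W]$, and its position is $v(z)=(t,s,\lceil j'W_s/W\rceil)$. The position of a uniformly random site is distributed according to the weights. Let $\Had:\F^2\to\{0,1\}^J$, with $J\le2|\F|^2$, be a Hadamard code, so that distinct symbols have codewords differing in exactly $J/2$ places. The \emph{word} of a transcript $\sigma$ is the concatenation of $\Had(\sigma_{v(z)})$ over all sites $z$. Apply Fact~\ref{fact:pcpp} to a nondeterministic circuit accepting exactly the words of valid transcripts. This gives a formula $\psi$ of size $(nG)^{O(G)}$, with input variables $X_{z,i}$ for sites $z$ and $i\in[J]$.

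In the game $\cG$, the right prover is asked for the value of a variable of $\psi$. The referee performs each of the following tests with probability $1/2$.
\begin{itemize}
\item Choose a site $z$ and $i\in[J]$ uniformly. The left prover receives $z$ and returns a symbol $\alpha$. The right prover receives $X_{z,i}$ and must return $\Had(\alpha)_i$.
\item Choose a clause and one of its three literals uniformly. The left prover receives the clause and returns an assignment satisfying it. The right prover receives the variable of the literal and must agree with that assignment.
\end{itemize}
Given a set $O$ of owned position--symbol pairs, let $\cG_O$ be the same game, except that the first test also rejects if $\alpha$ is not owned at $v(z)$. Both are projection games. Put $\delta=\min(\eta/6,1/16)$. We claim:
\begin{equation}\label{eq:value}
\text{if every valid transcript has owned weight below $1/2$, then $\cG_O$ has value at most $1-\delta$.}
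\end{equation}
A strategy of the right prover is an assignment to $\psi$. If its $X$-part is not within $1/16$ of the word of a valid transcript, the clause test causes rejection with overall probability at least $\eta/6$.

Otherwise it is within $1/16$ of the word of a valid $\sigma$. At more than half of the sites, $\sigma_{v(z)}$ is not owned. At such a site the left answer is either unowned, and rejected, or different from $\sigma_{v(z)}$. In the latter case its codeword differs from that of $\sigma_{v(z)}$ in half of the places. The first test therefore rejects with conditional probability at least $1/4-1/16$, and so with overall probability at least $3/32$. This proves \eqref{eq:value}.

Fix $k=O(\log G)$ with $(1-\delta^2/16)^k<1/(64G^2)$. The referee's choices in the $k$-fold repetition of $\cG$ can be represented by a uniform element $\omega$ of a set $\Omega$ of size $(nG)^{O(Gk)}$: in each copy, choose a test, a site, an index, a clause and a literal. Write $w(\omega)$ and $y(\omega)$ for the left and right questions. A \emph{left label} is a pair $(w,\alpha)$ consisting of a left question and a possible answer to it. A \emph{right label} $(y,\beta)$ is defined likewise.

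\paragraph{The instance.}
An \emph{atom} is either a position--symbol pair or a right label. Let $\cA$ be the set of atoms. Let $\cA_\omega$ consist of the right labels of $y(\omega)$ and all position--symbol pairs at the positions of the sites in $w(\omega)$. For a left label $(w(\omega),\alpha)$, let $\supp_\omega(\alpha)\subseteq\cA_\omega$ consist of
\begin{itemize}
\item the unique right label accepted together with $\alpha$ at $\omega$ in the repetition of $\cG$, and
\item the pair $(v(z),\alpha_i)$, for every coordinate $i$ in which $w(\omega)$ is a site $z$.
\end{itemize}
Let $\cF$ be the family of subsets of $\cA$ given by Lemma~\ref{lem:family} below, with $a=4G$ and $b=4G+4k\ell$. Since $b$ and $\log|\cA|$ are polynomial in $n$ and $G$, we have $|\cF|\le(nG)^{O(G)}$.

The universe is $U=\Omega\times\cF$. An atom covers the points $(\omega,\phi)$ for which it lies in $\cA_\omega\cap\phi$. There are three kinds of items.
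\begin{itemize}
\item Each ticket is an item of cost $|\Omega|$. An outcome covers whatever is covered by the position--symbol pairs that it wins.
\item Each right label $(y,\beta)$ is an item with one outcome, of cost $RW\cdot|\{\omega:y(\omega)=y\}|$. It covers what it covers as an atom.
\item Each left label $(w,\alpha)$ is an item with one outcome, of cost $RW\cdot|\{\omega:w(\omega)=w\}|$. It covers the points $(\omega,\phi)$ with $w(\omega)=w$ and $\phi\cap\supp_\omega(\alpha)=\emptyset$.
\end{itemize}
Put $C=RW|\Omega|$, which is a multiple of $16$. There are at most $R(W|\F|)^S=(nG)^{O(G^2)}$ tickets. The number of labels, $|U|$ and $C$ are at most $(nG)^{O(G\log G)}$. This gives the stated bounds on size and time. Say that an atom is \emph{acquired} if it is an owned pair or a right label that has been drawn.

\paragraph{Proof of (a).}
Run Algorithm 1, at expected cost at most $2C$. Extend the word of the resulting transcript to a satisfying assignment of $\psi$. For every left and right question, draw the label given by the transcript and this assignment. This costs $C$ on each side.

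Consider a point $(\omega,\phi)$, and let $(w(\omega),\alpha)$ be the left label drawn. Every atom of $\supp_\omega(\alpha)$ is acquired. If $\phi$ contains one of them, that atom covers the point. Otherwise the left label covers it.

\paragraph{Proof of (b).}
Stop the play just before its cost would exceed $GC$. It then draws at most $GRW=T$ tickets, so with probability at least $1/2$ conclusions (i) and (ii) of Theorem~\ref{thm:lottery} hold. Assume that they do, and let $O$ be the set of owned pairs. We show that $U$ is not covered.

By the choice of costs, for uniform $\omega$ the expected number of left labels drawn at $w(\omega)$ is at most $G$. The same holds for right labels at $y(\omega)$. By (i), the position of a random site carries at most $\ell$ owned symbols on average, so $\cA_\omega$ contains at most $k\ell$ owned pairs on average. Call $\omega$ \emph{light} if these three counts are at most $4G$, $4G$ and $4k\ell$, respectively. By Markov's inequality, at least a quarter of all $\omega$ are light.

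Suppose that $U$ is covered, and let $\omega$ be light. We claim that for some drawn left label $(w(\omega),\alpha)$, all of $\supp_\omega(\alpha)$ is acquired. If not, choose one unacquired atom from the support of each such label. There are at most $a$ chosen atoms, and at most $b$ acquired atoms in $\cA_\omega$. Hence some $\phi\in\cF$ contains all of the former and none of the latter. No drawn left label and no acquired atom covers $(\omega,\phi)$, which proves the claim.

Now let each prover answer each question with an independent, uniformly random label among those drawn for it, and arbitrarily if there is none. For every light $\omega$, they win the $k$-fold repetition of $\cG_O$ with probability at least $1/(4G)^2$. Its value is thus at least $1/(64G^2)$. This contradicts (ii), \eqref{eq:value}, Fact~\ref{fact:rep} and the choice of $k$. \qed

\medskip
The lemma used above is the familiar device of hashing modulo small primes \cite{FKS}.

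\begin{lemma}\label{lem:family}
Let $a,b\ge2$ be integers and let $\cA$ be a set with $|\cA|\ge2$. There is a family $\cF$ of $(ab\log|\cA|)^{O(a)}$ subsets of $\cA$, constructible in time polynomial in this bound and $|\cA|$, with the following property. For all disjoint $I,I'\subseteq\cA$ with $|I|\le a$ and $|I'|\le b$, some $\phi\in\cF$ contains $I$ and is disjoint from $I'$.
\end{lemma}
\begin{proof}
Identify $\cA$ with $\{1,\dots,|\cA|\}$. For each of the first $\lceil ab\log|\cA|\rceil+1$ primes $p$, put in $\cF$ every union of at most $a$ residue classes modulo $p$. These primes are polynomially bounded in $ab\log|\cA|$, which gives the size bound. The product of $|i-i'|$ over $i\in I$ and $i'\in I'$ is a positive integer at most $|\cA|^{ab}$. It has at most $ab\log|\cA|$ distinct prime factors, so one of our primes does not divide it. For that prime, take the union of the residue classes of the members of $I$.
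\end{proof}

\subsection*{Proof of Theorem~\ref{thm:gap}}

Apply Theorem~\ref{thm:cover} with $G=500g$. Put $\kappa=5C$ and $D=GC/16$.

\paragraph{The instance.}
The objects are a \emph{null object} $\theta_0$, which lies in no query, $D+1$ copies of every point of $U$, and a few \emph{tags} specified below. The null object has prior probability $1-1/M$, and the other objects are equally likely.

An item with cost $c$ and $Y$ outcomes becomes a group of $2DYc$ queries. For each outcome, $2D$ of these queries contain all copies of the points covered by that outcome, and no other copies. The remaining queries are called \emph{blank}, and contain no copies of points.

Let $N_0$ be the number of queries defined so far. To make them distinct, take $\lceil\log N_0\rceil+3$ tags, and add to each query a different set of tags that contains the first two tags and omits the third. Finally, add the query consisting of all tags, and the query $\{\theta\}$ for every $\theta\ne\theta_0$, each as a group by itself. All queries are now distinct, and together they distinguish all objects. The bounds on $M$ and on the running time follow from Theorem~\ref{thm:cover}.

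\paragraph{The case $x\in L$.}
A strategy can sample uniformly \emph{with} replacement from a group, using at most one query per sample. If a fraction $p$ of the group has been answered, then with probability $p$ it reuses a uniformly random answered query, and otherwise it suggests the group. Sampling until a nonblank query appears simulates a fair draw from the item, using at most $c$ queries in expectation.

Ask the query of all tags, and then simulate the strategy of Theorem~\ref{thm:cover}(a). The user's choices are independent of $\theta$, so this takes at most $4C+1$ queries in expectation. Afterwards every object other than $\theta_0$ lies in an answered query. If all answers were $0$, then $\theta=\theta_0$. Otherwise, which has probability $1/M$, at most $M$ singleton queries identify $\theta$. Hence $\OPT\le4C+2\le\kappa$.

\paragraph{The case $x\notin L$.}
Fix a strategy, condition on $\theta=\theta_0$, and consider its first $\min(K,D)$ suggestions. A suggestion of the group of an item returns a nonblank query with conditional probability at most
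\[
\frac{2DY}{2DYc-D}\le\frac2c .
\]
Given that it does, each outcome has conditional probability at most $2D/(2DY-D)\le2/Y$. The nonblank queries from these groups thus form a play in the sense of Definition~\ref{def:play}. Each suggestion adds at most $2$ to the expected cost of this play, so its expected cost is at most $2D=GC/8$. It costs more than $GC$ with probability at most $1/8$. By Theorem~\ref{thm:cover}(b), it covers $U$ with probability at most $5/8$.

All answers are $0$, so the strategy can stop only when every object other than $\theta_0$ lies in an answered query. If $K\le D$, every point of $U$ has a copy that was not asked as a singleton, and therefore the play covers $U$. Hence $\Pr(K>D\mid\theta=\theta_0)\ge3/8$. Since $\theta_0$ has probability at least $1/2$,
\[
\E[K]\ge\frac12\cdot\frac38\cdot\frac{GC}{16}=\frac{1500}{256}\,gC>g\kappa .
\]

\paragraph{Group identification.}
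Replace $\theta_0$ by as many null objects as there are other objects, and use the uniform prior. The null objects form one object group, and all other objects form the second. If $x\in L$, the strategy above determines the group without its final singleton queries. If $x\notin L$, the unknown object is null with probability $1/2$, and the same lower bound applies. \qed

\section*{Appendix II}
\subsection*{Computing the optimum in polynomial space}

A state $a$ is a set of answered queries together with their answers. Let $\pi_a$ be the prior mass of the objects consistent with $a$, and let $k_i$ be the number of unanswered queries in $Q^i$. Let $V(a)$ be $\pi_a$ times the optimal expected number of further queries. Then $V(a)=0$ if the stopping condition holds or no object is consistent. Otherwise,
\[
V(a)=\pi_a+\min_{i:\,k_i>0}\ \frac1{k_i}\sum_{q\in Q^i\text{ unanswered}}\Bigl[V\bigl(a\cup\{(q,0)\}\bigr)+V\bigl(a\cup\{(q,1)\}\bigr)\Bigr].
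\]
The recursion has depth at most $N$, and $0\le V(a)\le N$. If $Z$ is a common denominator of the prior, induction shows that $V(a)\cdot Z\prod_ik_i!$ is an integer. All numbers therefore have polynomially many bits. Depth-first evaluation computes $\OPT=V(\emptyset)$, and an optimal group at any state, in polynomial space.

\end{document}
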